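# Dynamic Disclosure with Many Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolb and Zhou (2026) solve the disclosure game in which a sender obtains one timestamped observation of a two-state Markov chain. They conjecture that its main features survive when he obtains several. We allow finitely or infinitely many observations, assuming that the arrival rate does not rise with the number already received. There is an equilibrium, independent of the discount rate, in which good evidence is disclosed on arrival. If the bad state is not absorbing, a bad observation has a finite disclosure deadline in this equilibrium exactly when the arrival rate eventually falls below the rate at which it arrived. With finitely many observations, the outcome is unique under a restriction on beliefs, chiefly that they depend on what was disclosed and not on when. This restriction is vacuous with one observation and cannot be dropped with two. A stronger version gives uniqueness with infinitely many observations if the $k$th arrival rate is $o(1/k)$.

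## 1 Introduction

Dated evidence seldom comes singly. Plants are inspected repeatedly, patients are retested, and drug developers run a series of trials. Whoever holds such a file chooses which entries to show and when. The audience must then guess both what the file contains and how quickly it is still growing.

Kolb and Zhou (2026) analyze a file with one entry. A sender who wants to be thought well of obtains, at a random date, a verifiable observation of a changing binary state. Their Theorem 1 says that if the observation carries a timestamp, equilibrium is unique. Good news is released at once, and bad news is released when it has aged enough to be no worse than silence. In their Section 5.3 they leave the model with several observations open and make two conjectures. The first is that good evidence is still released at once. The second is that bad evidence is still released eventually, provided there are finitely many pieces or the arrival rate falls sufficiently with each piece.

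We study that model. A sender who has received $k$ pieces receives the next at rate $\mu_k$, where $\mu_0\ge\mu_1\ge\cdots\ge0$. At any time he may reveal any subset of his pieces. Each piece shows its date but not its position in the sequence. The one-piece model is the case $\mu_1=0$.

Our main result constructs an equilibrium for every such sequence of rates, every prior, and every discount rate. Each set of pieces has an index, computed from a system of differential equations, and at each date the sender displays the initial segment of his file with the highest index. Both conjectures hold in this equilibrium, the second in a sharp form. When the bad state is not absorbing, a bad $k$th piece has a finite deadline if and only if $\mu_{k-1}>\lim_j\mu_j$. Any decline is enough, however small or remote.

The obstacle to this construction is that disclosure cannot be undone. A longer record that is best today must not be overtaken tomorrow by a shorter one. With one piece, disclosure ends all suspicion, which gives the longer record a clear advantage. With several, both records are shared by pools of senders who have more to hide, and the pools change over time. We show that at any tie the longer record is nevertheless gaining. The proof identifies a sign pattern that is preserved by a matrix Riccati equation linking adjacent pools.

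Several pieces also make room for threats, since the receiver can treat a late disclosure as a sign that something worse is hidden. We show that this can produce other equilibria with only two pieces. We therefore prove uniqueness among *record-based* equilibria. In these, the belief about the state depends only on the date and the evidence displayed, and the receiver does not rule out that an up-to-date record is complete. Every equilibrium of the one-piece game is record-based, so our result contains Kolb and Zhou's Theorem 1. The uniqueness result covers any finite number of pieces. It covers infinitely many if $k\mu_k\to0$ and up-to-date records are believed to be complete.

After reviewing the literature, we set out the model in Section 2 and the results in Section 3. Section 4 examines the assumptions. All proofs are in the Appendix.

### Related literature

Unraveling (Grossman, 1981; Milgrom, 1981) breaks down when the sender may have no evidence (Dye, 1985; Jung and Kwon, 1988). In that setting Acharya, DeMarzo, and Kremer (2011) characterize the no-disclosure belief by a Minimum Principle. Guttman, Kremer, and Skrzypacz (2014) generalize it in a two-period model with two undated signals about a fixed state. Shin (2003) and Antić and Pei (2026) also study senders with an unknown number of signals. In Gietzmann and Ostaszewski (2016) and Kremer, Schreiber, and Skrzypacz (2024), the sender repeatedly observes a moving state but decides only whether to disclose the current observation. Our sender can keep every observation for later use.

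The closest paper is Kolb and Zhou (2026). We take from it the state process, the payoffs, and the ideas that disclosure occurs at a crossing date and relieves the suspicion attached to silence. Our uniqueness argument differs from theirs, but it uses their observation (Lemma 4) that correct conjectures fix the sender's expected payoff. We do not treat their environment without timestamps.

At any fixed date, our index is a familiar object. It is the kind of pooling value that arises in static evidence games (Hart, Kremer, and Perry, 2017; Rappoport, 2025). The 2018 version of Rappoport's paper also applies such values to gradually arriving evidence, asking when early inspections help the receiver. Identity (5) below is an instance of the running-maximum representation of Bank and El Karoui (2004) and El Karoui and Meziou (2008). We claim no novelty for these static facts. Our contribution is to show that the static solutions at different dates fit together, and to derive the deadlines and the uniqueness result.

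## 2 Model

Time is continuous and the horizon is infinite. An unobserved state $\theta_t\in\{0,1\}$ is a Markov chain with generator
$$Q=\begin{pmatrix}-\lambda_0&\lambda_0\\ \lambda_1&-\lambda_1\end{pmatrix},\qquad \lambda_0\ge0,\quad\lambda_1>0,$$
and prior $p_0=\Pr(\theta_0=1)\in(0,1)$. Coordinates of vectors are indexed by the states $0$ (bad) and $1$ (good).

Evidence arrives privately at dates $0<\tau_1<\tau_2<\cdots$, independently of the state. After $k$ arrivals, the next occurs at rate $\mu_k$. Throughout, we assume
$$\mu_0>0\quad\text{and}\quad\mu_0\ge\mu_1\ge\mu_2\ge\cdots\ge0.\tag{1}$$
Let $\mu_\infty=\lim_k\mu_k$, and let $N=\inf\{k:\mu_k=0\}\le\infty$ be the total number of pieces. The $k$th piece is $(\tau_k,x_k)$, where $x_k=\theta_{\tau_k}$. Write $h_k$ for the set of the first $k$ pieces and $n_t$ for the number received by date $t$. The sender's *holdings* are $H_t=h_{n_t}$. By convention, $h_0=\emptyset$ and $(\tau_0,x_0)=(0,p_0)$.

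The *record* $D_t\subseteq H_t$ is the set of pieces disclosed by $t$. A public history consists of the current date and the list of disclosures so far, with the dates on which they were made. Several disclosures at one instant are allowed. For each public history and each possible holdings, a strategy specifies a *plan*. This is a nondecreasing, right-continuous process of future records, adapted to the sender's evidence and private randomization. Later plans continue earlier ones unless the sender has deviated.

At each public history, the receiver has a distribution over holdings that contain the record. Since the sender knows nothing else about the state, this distribution determines her belief $\pi_t$ that $\theta_t=1$. Beliefs are measurable, and $\pi_t$ is right-continuous in $t$ while nothing more is disclosed. The sender maximizes $\mathbb E\int_0^\infty e^{-rt}\pi_t\,dt$, where $r>0$.

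An *equilibrium* has two properties. Every plan is optimal. And starting from any public history, with the belief there as prior, beliefs at later dates almost surely follow Bayes' rule.

**Definition 1.** An equilibrium is *record-based* if:

- **(R1)** $\pi_t=p_t(D_t)$ at all public histories, for some measurable function $p$.
- **(R2)** Whenever the record contains a piece stamped with the current date, the receiver assigns positive probability to $H_t=D_t$.

Condition (R1) lets beliefs depend on all timestamps and on calendar time, but not on the dates of disclosure. If $N=1$, both conditions hold automatically: there is only one history without disclosure at each date, and a disclosure reveals everything the sender knows.

**Belief evolution.** Let $\Lambda=\lambda_0+\lambda_1$ and $p^*=\lambda_0/\Lambda$. Without further information, a belief $y$ becomes
$$\phi_a(y)=p^*+(y-p^*)e^{-\Lambda a}$$
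after $a$ units of time.

## 3 Many timestamps

### 3.1 Equilibrium characterization

Suppose the record has $k$ pieces, the latest of age $a$, and consider a trial belief $p$. The receiver faces a pool of senders who have nothing further that is worth $p$. Let $W_k^x(a;p)$ be the expected overvaluation $p-\theta_t$ on this pool, not normalized by the pool's probability, when the latest displayed piece has value $x$. A sender who receives another piece stays in the pool exactly when the pool he would start by showing it is overvalued at $p$.

This suggests defining the vectors $W_k=(W_k^0,W_k^1)^\top$ by
$$W_k'=(Q-\mu_k)W_k+\mu_kW_{k+1}^+,\qquad W_k(0;p)=f:=\begin{pmatrix}p\\p-1\end{pmatrix},\qquad k\ge0.\tag{2}$$
Primes denote derivatives in age, positive parts are taken coordinatewise, and $Q-\mu_k$ means $Q-\mu_kI$. The system has a unique bounded solution. If $N<\infty$, it is found by $N$ successive integrations, starting from $W_N=e^{Qa}f$.

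For $y\in[0,1]$, put $W_k^y=(1-y)W_k^0+yW_k^1$, and let $P_k^y(a)$ be the unique $p\in[0,1]$ with $W_k^y(a;p)=0$. The *index* of a record $h$ with latest piece $(s,x)$ is
$$P_t(h)=P_{|h|}^x(t-s),\qquad\text{with}\quad P_t(\emptyset)=P_0^{p_0}(t).\tag{3}$$
Define the event
$$A_{k,t}(p)=\{P_t(h_j)<p\text{ for all }k<j\le n_t\}.$$

**Lemma 1.** *On $\{\tau_k\le t\}$,*
$$P_t(h_k)=\mathbb E\big[\theta_t\mid h_k,\ A_{k,t}(P_t(h_k))\big],\tag{4}$$
$$\mathbb E\Big[\max_{k\le j\le n_t}P_t(h_j)\ \Big|\ h_k\Big]=\phi_{t-\tau_k}(x_k).\tag{5}$$

Thus the index would be a correct belief if the sender could choose his record afresh at each date. The next lemma, our main technical step, shows that he never wishes to take anything back. Intuitively, silence depresses the belief at a rate that reflects how quickly good evidence was expected to arrive. A longer record suggests that the sender is further along the sequence (1), so less is expected of him.

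**Lemma 2 (Single crossing).** *Let $j<k$ and $\tau_k\le t<u$. If $P_t(h_k)\ge P_t(h_j)$, then $P_u(h_k)\ge P_u(h_j)$, strictly if $\lambda_0>0$.*

Let $K_t^i$ be the largest maximizer of $P_t(h_j)$ over $i\le j\le n_t$. By Lemma 2 it is nondecreasing in $t$. The *index strategy* is as follows: if the latest disclosed piece is the sender's $i$th (with $i=0$ if there is none), he plans to display $h_{K_t^i}$ at each date $t$ from now on.

Define the *deadline* $T_k$ as the first date $t\ge\tau_k$ at which
$$P_t(h_k)\ge\max_{j<k}P_t(h_j),\tag{6}$$
with $T_k=\infty$ if there is none. It depends only on the first $k$ pieces. On path, the $k$th piece becomes public at $\min_{j\ge k}T_j$, that is, at its own deadline or earlier together with a later piece.

**Theorem 1.** *Assume (1).*

1. *For every $r>0$, the index strategy is part of a record-based equilibrium with $\pi_t=P_t(D_t)$, in which the probability in (R2) is one. From every history, this strategy maximizes the receiver's belief at all later dates along every realization of the evidence.*

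2. *In this equilibrium, on or off path, the sender immediately discloses every good piece he holds, together with all earlier pieces. If $\lambda_0=0$, no bad piece is disclosed on path. If $\lambda_0>0$ and the $k$th piece is bad, then*
$$T_k<\infty\iff\mu_{k-1}>\mu_\infty.$$
*When finite, $T_k$ exceeds $\tau_k$ and is the only date at which (6) holds with equality.*

3. *If $N<\infty$, every record-based equilibrium has $p_t(h)=P_t(h)$ for all records and dates, and almost surely the same disclosures on path. If in addition $\lambda_0>0$ or $N=1$, its strategy is the index strategy at every history. If $N=\infty$ and $k\mu_k\to0$, the same conclusions hold for every record-based equilibrium in which the probability in (R2) is always one.*

When $N=1$, we have $P_1^x(a)=\phi_a(x)$. For $p\le p^*$,
$$W_0^{p_0}(t;p)=e^{-\mu_0t}\big(p-\phi_t(p_0)\big)+\int_0^t\mu_0e^{-\mu_0\tau}\big(1-\phi_\tau(p_0)\big)\big(p-\phi_{t-\tau}(0)\big)^+d\tau.$$
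Setting this to zero at $p=\phi_{t-s}(0)$ gives the equation by which Kolb and Zhou determine the disclosure date of bad evidence stamped $s$.

### 3.2 Equilibrium properties

Although a deadline depends on the whole preceding file, the delay has a bound that does not.

**Proposition 1.** *Let $\lambda_0>0$. In the equilibrium of Theorem 1, the belief between disclosures is strictly decreasing if the latest displayed piece is good and strictly increasing if it is bad. If $\mu_{k-1}>\mu_\infty$, the equation $P_k^0(a)=P_{k-1}^1(a)$ has a unique solution $\bar a_k$, and $T_k-\tau_k<\bar a_k$ for every prior and every realization.*

With one piece, the no-disclosure belief is the lowest that any strategy can produce (Kolb and Zhou, Proposition 2). Only a restricted version of this principle survives. Call a strategy *sequential at $t$* if there is a measurable set $S$ of records such that $D_t=\emptyset$ exactly when none of $h_1,\dots,h_{n_t}$ lies in $S$. Under such a strategy, further evidence never turns disclosure into silence.

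**Proposition 2 (The Minimum Principle).** *For each $t>0$, $P_t(\emptyset)$ is the minimum of $\mathbb E[\theta_t\mid D_t=\emptyset]$ over strategies that are sequential at $t$. If $N\ge2$, some other strategy gives a strictly lower value.*

## 4 Discussion

### 4.1 Beliefs that depend on disclosure dates

Kolb and Zhou use the threat that unexpected bad evidence is fresh to deter its disclosure without timestamps (their Lemma 2). With two pieces, a similar threat is available even with timestamps, because it can be attached to the piece that is not shown.

**Proposition 3.** *Let $N=2$ and $\lambda_0>0$. For all sufficiently large $r$, there is an equilibrium satisfying (R2) in which a sender whose only piece is bad stays silent for as long as no second piece arrives.*

In Theorem 1 this sender has a finite deadline. Hence (R1) cannot be removed from part 3.

### 4.2 Modeling assumptions

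We use (1) twice: to show that displaying more pieces is better, and to prove single crossing. If rates could rise, a sender might gain by hiding how much evidence he has received. We do not treat that case.

Parts 1 and 2 of Theorem 1 cover every sequence satisfying (1), including Poisson arrivals. In the Poisson case no bad piece has a finite deadline when $\lambda_0>0$, and bad evidence appears only once a later good piece has superseded it. Part 3 does not cover Poisson arrivals. We leave uniqueness open when $k\mu_k\not\to0$.

## Appendix A. Proofs

### A.1 Preliminaries and proof of Lemma 1

We use the maximum norm, under which $\|e^{Qa}\|=1$, and write $w^-=w^+-w$. The integral form of (2) is
$$W_k(a)=e^{(Q-\mu_k)a}f+\mu_k\int_0^ae^{(Q-\mu_k)(a-b)}W_{k+1}(b)^+\,db.$$
On uniformly bounded sequences of continuous functions on $[0,T]$, the right side is a contraction with modulus $1-e^{-\mu_0T}$. It preserves the bound $1$, and the property of being nondecreasing and $1$-Lipschitz in $p$. So (2) has a unique bounded solution, and the first term makes it strictly increasing in $p$.

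We have $W_k^y(a;p)\ge e^{-\mu_ka}(p-\phi_a(y))$, with equality at $p=0$. Hence $P_k^y(a)$ is well defined, continuous in $a$, and at most $\phi_a(y)$. It is positive whenever $\phi_a(y)>0$, and $P_k^y(0)=y$.

We also need the linear system
$$Y_k'=(Q-\mu_k)Y_k+\mu_kJ_{k+1}Y_{k+1},\qquad k\ge0,\tag{7}$$
where the $J_k(a)$ are measurable diagonal matrices with entries in $[0,1]$. Equations with measurable coefficients are understood in integral form. For uniformly bounded initial values, (7) has a unique bounded solution. It is a series of iterated integrals whose $n$th term is at most a constant times $(\mu_0a)^n/n!$. The solution is therefore nondecreasing in the initial values. It is also continuous, locally uniformly in $a$, under almost-everywhere convergence of the $J_k$.

Unless stated otherwise, $J_k=\operatorname{diag}(\mathbf 1\{W_k^0>0\},\mathbf 1\{W_k^1>0\})$. Then $W$ itself solves (7).

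*Proof of Lemma 1.* Fix $p$, and let $U_k^x(a)$ be the expectation of $(p-\theta_t)\mathbf 1_{A_{k,t}(p)}$ given $\tau_k=t-a$ and $\theta_{\tau_k}=x$. By (3) and the Markov property, nothing else about $h_k$ matters. Condition on the next arrival. Since $P_{k+1}^x(b)<p$ if and only if $W_{k+1}^x(b;p)>0$, the vectors $U_k$ solve (7) with initial value $f$. Thus $U=W$, and taking $p=P_t(h_k)$ gives (4).

For $j\ge k$,
$$\{K_t^k=j\}=\{\tau_j\le t,\ P_t(h_j)\ge P_t(h_i)\text{ for }k\le i<j\}\cap A_{j,t}(P_t(h_j)).\tag{8}$$
The first event on the right is determined by $h_j$. By (4), $\theta_t-P_t(h_j)$ therefore integrates to zero on $\{K_t^k=j\}$, conditional on $h_k$. Summing over $j$ gives (5). ∎

### A.2 Proof of Lemma 2

We first show how the index varies with the number of pieces and with age. We then compute its slope and compare slopes at a tie.

#### A.2.1 Monotonicity

**Lemma 3.** *For all $k$, $W_k\ge W_{k+1}$, with equality if $\mu_k=\mu_\infty$. The inequality is strict in both coordinates if $\lambda_0>0$, $\mu_k>\mu_\infty$, $p\in(0,1)$, and $a>0$.*

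*Proof.* The difference $E_k=W_k-W_{k+1}$ starts at zero and satisfies
$$E_k'=(Q-\mu_k)E_k+(\mu_k-\mu_{k+1})W_{k+1}^-+\mu_{k+1}\big(W_{k+1}^+-W_{k+2}^+\big).\tag{9}$$
The last bracket is at least $-E_{k+1}^-$. So $\eta=\sup_k\|E_k^-\|$ satisfies $\eta(a)\le\mu_0\int_0^a\eta$, and Gronwall's inequality gives $\eta=0$. Both forcing terms in (9) are therefore nonnegative. Equality for constant rates follows from uniqueness in (2).

For strictness, note that $e^{Qa}$ has positive entries for $a>0$, and that each $W_j$ has $W_j^0>0>W_j^1$ near age zero. If $\mu_k>\mu_{k+1}$, the first forcing term is nonzero there. If $\mu_k=\mu_{k+1}>\mu_\infty$, coordinate $0$ of the second equals $\mu_{k+1}E_{k+1}^0$ there. This is positive by downward induction from the first index at which the rate drops. ∎

It follows that $P_k^y\le P_{k+1}^y$. In particular, if the latest piece of $h\subseteq H_t$ is the sender's $j$th, then
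$$P_t(h)\le P_t(h_j).\tag{10}$$

**Lemma 4.** *Fix $p\in(0,1)$. Either $W_k^0>0>W_k^1$ at all ages, or this holds before some age $a_0$ at which one of the following occurs:*

- *$W_k^0(a_0)>0=W_k^1(a_0)$, and both coordinates are positive afterward;*
- *$W_k^0(a_0)=0>W_k^1(a_0)$, and both coordinates are negative afterward.*

*Consequently, $P_k^1$ is strictly decreasing, and $P_k^0<P_k^y<P_k^1$ for $y\in(0,1)$. The function $P_k^0$ is strictly increasing if $\lambda_0>0$ and identically zero if $\lambda_0=0$.*

*Proof.* Since $0\le W_{k+1}^+\le W_k^+$, we have $\|W_k'\|\le C\|W_k\|$ for a constant $C$. So $W_k$ never vanishes, and at its first exit from $\{w^0>0>w^1\}$ exactly one coordinate is zero.

If that coordinate is $W_k^1$, then $W_k(a_0+d)\ge e^{(Q-\mu_k)d}W_k(a_0)$. This vector is positive for $d>0$ because $\lambda_1>0$.

If it is $W_k^0$, then $\lambda_0>0$, since otherwise $W_k^0\ge e^{-\mu_ka}p$. By Lemma 3, $W_j(a_0)\le0$ for all $j\ge k$. The nonpositive functions $e^{(Q-\mu_j)d}W_j(a_0)$ solve the equations in (2) with $j\ge k$, so they equal $W_j(a_0+d)$. For $j=k$ and $d>0$, both coordinates are negative.

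The claims about $P$ follow by taking $p=P_k^1(a)$ or $p=P_k^0(a)$. When $a=0$, or when $\lambda_0=0$ and $y=0$, they follow from the bounds in Section A.1. ∎

#### A.2.2 The slope of the index

Fix $p\in(0,1)$. Let $M_k$ be the matrix solution of (7) with $M_k(0)=I$ for all $k$, and let $\mathbf e=(1,1)^\top$. The entries of $M_k$ are nonnegative, its row sums lie in $[e^{-\mu_0a},1]$, and $W_k=M_kf$. Since $\det[f,\mathbf e]=1$,
$$\det M_k=W_k^0\,(M_k\mathbf e)^1-W_k^1\,(M_k\mathbf e)^0,\qquad(-W_k^1,\ W_k^0)\,M_k=(\det M_k)\,(1-p,\ p).\tag{11}$$
The second identity is checked by multiplying both sides by $f$ and by $\mathbf e$.

Let $V_k=W_k'$. It is Lipschitz in age, and differentiating (2) shows that $V$ solves (7) with
$$V_k(0)=Qf+\mu_k(0,\ 1-p)^\top.$$
Where $M_k$ is invertible, put $\ell_k=M_k^{-1}V_k$.

**Lemma 5.** *If $a>0$, $p=P_k^y(a)\in(0,1)$, and $M_k(a;p)$ is invertible, then*
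$$(P_k^y)'(a)=-(1-p,\ p)\,\ell_k(a;p).\tag{12}$$

*Proof.* The difference quotient of $W$ between $p$ and $\tilde p$ solves (7) with initial value $\mathbf e$, with the entries of $J_k$ replaced by difference quotients of $w\mapsto w^+$. By Lemma 4 each coordinate of $W_k$ vanishes at most once, so these coefficients converge to $J_k$ almost everywhere as $\tilde p\to p$. Hence $\partial_pW_k=M_k\mathbf e$. The same reasoning shows that $M_k$ is jointly continuous in $(a,p)$. So is $V_k$, by (2). Thus $W_k$ is continuously differentiable.

The nonnegative row vector $(1-y,y)M_k$ is orthogonal to $f$, so it equals $m(1-p,p)$ for some $m>0$. Therefore $\partial_pW_k^y=m$ and $\partial_aW_k^y=m(1-p,p)\ell_k$. The implicit function theorem gives (12). ∎

#### A.2.3 Comparing slopes

**Lemma 6.** *Let $\lambda_0>0$, $j<k$, $y\in[0,1)$, and $0<a<b$. If $P_j^y(b)=P_k^0(a)$, then $(P_j^y)'(b)<(P_k^0)'(a)$.*

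*Proof.* Fix $p\in(0,1)$ at the common value. We must have $\mu_j>\mu_\infty$. Otherwise Lemmas 3 and 4 would give $P_j^y(b)\ge P_j^0(b)>P_j^0(a)=P_k^0(a)$.

**Step 1: Domains.** Since $W_j^y(b)=0$ and $y<1$, Lemma 4 gives $W_j^0\ge0>W_j^1$ on $[0,b]$. By Lemma 3, $W_i^1$ is negative and bounded away from zero on $[0,b]$, uniformly in $i\ge j$.

For $i\ge j$, let $a_i$ be the zero of $W_i^0$ in $[0,b]$, or $b$ if there is none. The $a_i$ are positive and nonincreasing, with $a_j=b$ and $a_k=a$. Let $\Pi=\operatorname{diag}(1,0)$. Then $J_i=\Pi$ on $[0,a_i)$ and $J_i=0$ on $[a_i,b)$. By (11), $M_i^{-1}$ and $\ell_i$ exist and are bounded on $[0,a_i]$, uniformly in $i\ge j$.

On $[0,a_{i+1}]$, define the uniformly bounded quantities
$$R_i=M_{i+1}M_i^{-1}=\begin{pmatrix}1-\alpha_i&\beta_i\\-\gamma_i&1+\delta_i\end{pmatrix},\qquad\Delta_i=M_{i+1}(\ell_i-\ell_{i+1})=\begin{pmatrix}\xi_i\\ \zeta_i\end{pmatrix}.$$
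At age zero, $\zeta_i=(\mu_i-\mu_{i+1})(1-p)\ge0$ and the other five variables vanish.

**Step 2: Laws of motion.** Both $M$ and $V=M\ell$ solve (7), so $M_i\ell_i'=\mu_iJ_{i+1}M_{i+1}(\ell_{i+1}-\ell_i)$. That is,
$$M_i\ell_i'=-\mu_i\Pi\Delta_i\ \text{ on }[0,a_{i+1}),\qquad\ell_i\text{ is constant on }[a_{i+1},a_i].\tag{13}$$
Drop the subscript $i$, and write a subscript $+$ for $i+1$. Let $\epsilon=\mu-\mu_+\ge0$. Let $c=\mu_+$ before age $a_{i+2}$ and $c=0$ afterward; terms containing $c$ are omitted when $c=0$. On $[0,a_{i+1})$,
$$M'=(Q-\mu+\mu\Pi R)M,\qquad M_+'=(Q-\mu_++c\,\Pi R_+)M_+.$$
Together with (13), this gives
$$R'=QR-RQ+\epsilon R+c\,\Pi R_+R-\mu R\Pi R,$$
$$\Delta'=(Q-\mu_++c\,\Pi R_+-\mu R\Pi)\Delta+c\,\Pi\Delta_+.$$
In coordinates,
$$\begin{aligned}
\alpha'&=\big[c(1-\alpha_+)-\mu(1-\alpha)-\mu_+\big]\alpha+(\mu_+-c)+c\alpha_++\lambda_1\beta+(\lambda_0+c\beta_+)\gamma,\\
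\beta'&=\big[\lambda_1-\lambda_0+\epsilon+c(1-\alpha_+)-\mu(1-\alpha)\big]\beta+\lambda_0(\alpha+\delta)+c\beta_+(1+\delta),\\
\gamma'&=\big[\lambda_0-\lambda_1+\epsilon-\mu(1-\alpha)\big]\gamma+\lambda_1(\alpha+\delta),\\
\delta'&=\big[\epsilon\big]\delta+\epsilon+\lambda_1\beta+\lambda_0\gamma+\mu\beta\gamma,\\
\xi'&=\big[c(1-\alpha_+)-\mu(1-\alpha)-\lambda_0-\mu_+\big]\xi+(\lambda_0+c\beta_+)\zeta+c\xi_+,\\
\zeta'&=\big[-\lambda_1-\mu_+\big]\zeta+(\lambda_1+\mu\gamma)\xi.
\end{aligned}$$

**Step 3: Signs.** Each equation has the form $z'=Bz+F$. The coefficient $B$, shown in square brackets, is uniformly bounded. The remainder $F$ is a polynomial in the variables with bounded nonnegative coefficients.

Let $\eta(s)$ be the supremum of the negative parts of all six variables, over $i\ge j$ and ages up to $\min\{s,a_{i+1}\}$. A negative monomial has a negative factor, and all variables are bounded. Hence $F\ge-C\eta$ for a constant $C$. Variation of constants gives $\eta(s)\le C'\int_0^s\eta$ on $[0,b]$, so $\eta=0$. All six variables are nonnegative.

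Moreover, $\xi_i>0$ on $(0,a_{i+1}]$ whenever $\mu_i>\mu_\infty$. If $\epsilon>0$, then $\zeta$ starts and stays positive, and the term $\lambda_0\zeta$ makes $\xi$ positive. If $\epsilon=0$, the term $c\xi_+$ is positive at small positive ages, by downward induction from the first index at which the rate drops.

**Step 4: Conclusion.** Let $g_i=(1-p,p)\ell_i(a_i)$. By (13) and (11),
$$g_i-g_{i+1}=(1-p,\ p)M_{i+1}^{-1}\Delta_i=\frac{-W_{i+1}^1\,\xi_i+W_{i+1}^0\,\zeta_i}{\det M_{i+1}},$$
where the last two expressions are evaluated at $a_{i+1}$. This is nonnegative, and it is positive for $i=j$. Hence $g_j>g_k$. By Lemma 5, $(P_j^y)'(b)=-g_j<-g_k=(P_k^0)'(a)$. ∎

*Proof of Lemma 2.* If $x_k=1$, Lemmas 3 and 4 give, for all $t\ge\tau_k$,
$$P_t(h_k)=P_k^1(t-\tau_k)>P_k^1(t-\tau_j)\ge P_t(h_j).\tag{14}$$
Now let $x_k=0$. If $\lambda_0=0$, then $P_t(h_k)$ is identically zero, while $P_t(h_j)$ is either identically zero or always positive. If $\lambda_0>0$, the continuous function $P_t(h_k)-P_t(h_j)$ is negative at $\tau_k$. When $x_j=1$, it is strictly increasing by Lemma 4. When $x_j<1$, it has a positive derivative at each zero by Lemma 6. In both cases it has at most one zero and is positive afterward. ∎

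### A.3 Proof of Theorem 1

#### A.3.1 Existence

The process $K^i_t$ is nondecreasing by Lemma 2. It is right-continuous because indices are continuous and ties are broken toward the longer record. So the index strategy is feasible. Its plans are consistent, because $K_t^i=j$ implies $K_u^j=K_u^i$ for $u\ge t$.

At date $t$ with a record $h$ of $k$ pieces, let the receiver's belief be the law of $H_t$ conditional on $h_k=h$ and $A_{k,t}(P_t(h))$. By (4), $\pi_t=P_t(h)$. If $h$ contains a piece stamped $t$, this belief puts probability one on $H_t=h$.

*Optimality.* Suppose the latest disclosed piece is the sender's $i$th. Any feasible record at a later date $u$ has as its latest piece his $j$th, for some $i\le j\le n_u$. By (10), its index is at most $\max_{i\le j\le n_u}P_u(h_j)$. The index strategy attains this bound at every date.

*Bayes' rule.* Start from any public history at $t$ with record $h$ and $k=|h|$. The belief there conditions on $h_k=h$ and $K_t^k=k$. Fix $u>t$. On $\{K_u^k=j\}$, we have $K_v^k\le j$ for all $v\in[t,u]$, so $K_v^k$ can be computed from $h_j$ alone. Hence the public history at $u$ reveals $h_j$ and is a function of it. By (8), the event $\{K_t^k=k,\ K_u^k=j\}$ is the intersection of $A_{j,u}(P_u(h_j))$ with an event determined by $h_j$. The posterior is therefore the law conditional on $h_j$ and $A_{j,u}(P_u(h_j))$, as specified. This proves part 1.

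#### A.3.2 Timing of disclosure

By (14), $K_t^i$ is at least the position of the sender's latest good piece. So all good pieces, and all pieces before them, are disclosed at once. If $\lambda_0=0$, every piece after a bad one is bad. A record containing a bad piece then has index $0<P_t(\emptyset)$, and it is never displayed on path.

Let $\lambda_0>0$ and $x_k=0$. Inequality (6) fails at $\tau_k$. By Lemma 2, once it holds, it holds strictly at all later dates. If $\mu_{k-1}=\mu_\infty$, then for all $t\ge\tau_k$,
$$P_t(h_k)=P_{k-1}^0(t-\tau_k)<P_{k-1}^0(t-\tau_{k-1})\le P_t(h_{k-1}),$$
so $T_k=\infty$. The next lemma completes part 2.

**Lemma 7.** *If $\lambda_0>0$ and $\mu_{k-1}>\mu_\infty$, there is a unique $\bar a_k$ with $P_k^0(\bar a_k)=P_{k-1}^1(\bar a_k)$, and $T_k<\tau_k+\bar a_k$.*

*Proof.* By Lemma 4, $P_k^0$ increases strictly from $0$ and $P_{k-1}^1$ decreases strictly from $1$. Suppose they never meet. Then some $p\in(0,1)$ lies strictly between them at all ages, so $W_k^0>0>W_{k-1}^1$ at all ages.

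Put $G_i=-W_i^1$. Lemma 3 gives $0<G_{k-1}\le G_k\le G_{k+1}$, so
$$G_i'=-(\lambda_1+\mu_i)G_i-\lambda_1W_i^0<0,\qquad i=k-1,\ k.$$
Let $\rho=G_{k-1}/G_k\in(0,1]$ and $\omega=(W_{k-1}^0-W_k^0)/G_k\ge0$. The last display and (9) yield
$$\rho'=-(\mu_{k-1}-\mu_k)\rho-\lambda_1\frac{W_{k-1}^0-\rho W_k^0}{G_k}\le-\lambda_1\omega,\qquad\omega'\ge\lambda_0(1-\rho)-(\lambda_0+\mu_{k-1})\omega.$$
Thus $\rho$ is nonincreasing, and $\rho(1)<1$ by Lemma 3. The second inequality gives $\liminf_{a\to\infty}\omega>0$. The first then forces $\rho\to-\infty$, a contradiction.

Finally, at $t=\tau_k+\bar a_k$ and for every $j<k$,
$$P_t(h_j)\le P_{k-1}^1(t-\tau_j)<P_{k-1}^1(\bar a_k)=P_k^0(\bar a_k)\le P_t(h_k).$$
By continuity, $T_k<t$. ∎

#### A.3.3 Uniqueness of beliefs

Fix a record-based equilibrium, and let $\varepsilon_t(h)=p_t(h)-P_t(h)$. Take a feasible record $h$ with $k$ pieces and latest piece $(s,x)$. Consider the public history at which all of $h$ has just been disclosed at date $s$. For $h=\emptyset$, use the initial history and $(s,x)=(0,p_0)$.

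Below, probabilities are computed from the receiver's belief at this history. Let $D$ be the equilibrium continuation and $D^*$ the continuation under the index strategy.

All possible holdings at date $s$ have the same latest piece. Bayes' rule thus gives $\mathbb E[p_t(D_t)]=\phi_{t-s}(x)$ for $t>s$. Applying (5) to each possible holdings gives $\mathbb E[P_t(D_t^*)]=\phi_{t-s}(x)$ as well. Since $P_t(D_t)\le P_t(D_t^*)$,
$$\mathbb E[\varepsilon_t(D_t)]\ge0\qquad\text{for all }t>s.\tag{15}$$
The same two equalities, and the fact that deviating to $D^*$ is not profitable, give
$$\int_s^\infty e^{-r(t-s)}\,\mathbb E[\varepsilon_t(D_t^*)]\,dt\le0.\tag{16}$$
On the event $\{H_t=h\}$, we have $D_t=D_t^*=h$. This event has probability $\Pr(H_s=h)e^{-\mu_k(t-s)}$, which is positive by (R2), or trivially if $h=\emptyset$.

**Finitely many pieces.** Suppose $\varepsilon$ vanishes on all records with more than $k$ pieces, which is vacuously true for $k=N$. Then (15) gives $\varepsilon_t(h)\ge0$ for all $t>s$. Next, (16) gives $\varepsilon_t(h)=0$ for almost every $t$, and hence for all $t\ge s$ by right-continuity. Downward induction on $k$ yields $p=P$.

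**Infinitely many pieces.** Assume $k\mu_k\to0$ and $\Pr(H_s=h)=1$ for every $h$. It suffices to show that $\varepsilon$ vanishes on all sufficiently long records, since the induction above then applies.

For a function $z$ on $[s,\infty)$, write $\|z\|_s=\int_s^\infty re^{-r(t-s)}|z_t|\,dt$. Let $\mathcal E_k\le1$ be the supremum of $\|\varepsilon(h)\|_s$ over records with at least $k$ pieces, where $s$ is the latest timestamp of $h$.

Take $k$ with $\mu_k\le r/2$ and any $h$ with $|h|\ge k$. Let
$$Z_t=\sum_{h\subsetneq h'\subseteq H_t}|\varepsilon_t(h')|.$$
Exactly $2^{n-1}$ of these records end with the $n$th arrival after $s$, and all future arrival rates are at most $\mu_k$. Therefore
$$\|\mathbb EZ\|_s\le\sum_{n\ge1}2^{n-1}\Big(\frac{\mu_k}{r+\mu_k}\Big)^n\mathcal E_{k+1}=\frac{\mu_k}{r-\mu_k}\,\mathcal E_{k+1}=:\sigma\le1.$$
Both $\Pr(D_t=h)$ and $\Pr(D_t^*=h)$ are at least $w_t:=e^{-\mu_k(t-s)}$. So (15) and (16) imply
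$$\|w\,\varepsilon(h)^-\|_s\le\sigma,\qquad\|w\,\varepsilon(h)^+\|_s\le\|\varepsilon(h)^-\|_s+\sigma.$$

Let $\kappa_k=r/(r+\mu_k)$. If $0\le z\le1$ and $\|z\|_s=m$, the substitution $v=e^{-r(t-s)}$ shows that
$$\|wz\|_s\ge\int_0^mv^{\mu_k/r}\,dv=\kappa_k\,m^{1/\kappa_k}.$$
Since $\kappa_k^{-\kappa_k}<2$, it follows that $\|z\|_s\le2\|wz\|_s^{\kappa_k}$. Hence $\|\varepsilon(h)^-\|_s\le2\sigma^{\kappa_k}$ and $\|\varepsilon(h)^+\|_s\le6\sigma^{\kappa_k^2}$. As $\mu_k\to0$, for all large $k$,
$$\mathcal E_k\le8\sigma^{\kappa_k^2}\le\tfrac12\,\mathcal E_{k+1}^{\kappa_k^2}.$$
Also $\kappa_i^2\ge1-2\mu_i/r\ge1-1/i$ for all large $i$. Iterating, for large $k$ we obtain
$$\log_2\mathcal E_k\le-\sum_{n\ge0}\ \prod_{i=k}^{k+n-1}\kappa_i^2\le-\sum_{n\ge0}\frac{k-1}{k+n-1}=-\infty.$$
So $\mathcal E_k=0$. By right-continuity, $\varepsilon$ vanishes on all records with at least $k$ pieces.

#### A.3.4 Uniqueness of disclosures

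Given $p=P$, the index strategy attains the highest feasible belief at every date. Any optimal plan must therefore do so almost surely, at almost every date.

Suppose $\lambda_0>0$. In both cases of part 3, $\mu_\infty=0<\mu_i$ for every $i<N$. By Lemma 3, inequality (10) is then strict whenever $h\ne h_j$ and $t>\tau_j$. By Lemma 2, two initial segments tie on at most one date. So the best feasible record is unique outside a countable set of dates. Right-continuity implies that every optimal plan coincides almost surely with the index plan.

Suppose $\lambda_0=0$, and start from a history with no bad piece on record. A best record contains no bad piece. By (10) and (14), it contains the sender's latest good piece, if he has one. By right-continuity, on path each good piece is disclosed on arrival and no bad piece is disclosed. When $N=1$, these two facts determine the plan at every history. This proves part 3. ∎

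### A.4 Proofs of Propositions 1 and 2

Proposition 1 follows from Lemmas 4 and 7.

For Proposition 2, let $p=P_t(\emptyset)$ and $X=\max_{0\le j\le n_t}P_t(h_j)\ge p$. The equilibrium strategy is sequential at $t$, with $S=\{h:P_t(h)\ge p\}$.

Consider any strategy that is sequential at $t$. For $i\ge1$, let $C_i$ be the event that $\tau_i\le t$ and $h_i$ is the first nonempty initial segment in its set $S$. This event is determined by $h_i$, so (5) gives $\mathbb E[\theta_t\mathbf 1_{C_i}]\le\mathbb E[X\mathbf 1_{C_i}]$. Identity (5) also gives $\mathbb E\theta_t=\mathbb EX$. Subtracting the sum over $i$ yields
$$\mathbb E[\theta_t\mid D_t=\emptyset]\ge\mathbb E[X\mid D_t=\emptyset]\ge p.$$

If $N\ge2$, the event $B=\{n_t=2,\ x_1=1,\ x_2=0,\ \phi_{t-\tau_2}(0)<p\}$ has positive probability. It is disjoint from $A_{0,t}(p)$ by (14), and $\mathbb E[\theta_t\mid B]<p$. Let the sender wait until $t$ and then disclose everything, except on $A_{0,t}(p)\cup B$. The no-disclosure belief at $t$ is then below $p$. ∎

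### A.5 Proof of Proposition 3

**Beliefs before any disclosure.** Let $\Pi=\operatorname{diag}(1,0)$ and $\tilde W_2=e^{Qa}f$. With initial value $f$, solve
$$\tilde W_1'=(Q-\mu_1)\tilde W_1+\mu_1\Pi\tilde W_2^+,\qquad\tilde W_0'=(Q-\mu_0)\tilde W_0+\mu_0\Pi\tilde W_1.$$
The function $\tilde W_0^{p_0}(t;p)$ is continuous and strictly increasing in $p$, negative at $0$, and positive at $1$. Let $\tilde p_t$ be its root. Let $\tilde A_t$ be the event that all pieces received by $t$ are bad and, if there are two, $\phi_{t-\tau_2}(0)<\tilde p_t$. As in Lemma 1, $\tilde p_t=\mathbb E[\theta_t\mid\tilde A_t]$.

The age derivatives of $\tilde W$ solve a system of the form (7), with initial values between $Qf$ and $Qf+\mu_0(0,1-p)^\top$. Monotonicity of (7) and the argument of Lemma 5 give
$$-\mu_0\tilde p_t(1-\tilde p_t)\le\frac{d\tilde p_t}{dt}-(\lambda_0-\Lambda\tilde p_t)\le0.$$
Hence $\tilde p_t\in[m,1-m]$ for some $m\in(0,1-p^*]$ that does not depend on $t$ or $r$. Also, $\phi_{t-\tau_2}(x_2)-\tilde p_t$ stays nonnegative once it is nonnegative.

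**Strategy and remaining beliefs.**

- While the record is empty, the receiver conditions on $\tilde A_t$. A sender with one piece discloses it if and only if it is good and has just arrived. A sender with two discloses both as soon as $\phi_{t-\tau_2}(x_2)\ge\tilde p_t$.
- After a single piece is disclosed on the date of its timestamp, play and beliefs are as in Theorem 1.
- After a single piece is disclosed at a later date $u$, the receiver is certain that the sender also holds $(u,0)$, so $\pi_t=\phi_{t-u}(0)$. The sender discloses his other piece, once he has it, if and only if this strictly raises the belief.

Beliefs before any disclosure are correct by construction. In the third case, the two belief paths being compared solve the same linear equation, so their order never changes and the rule is optimal. The conjectured sender stays silent, so Bayes' rule holds there too.

**Optimality at the empty record.** For a sender with two pieces, showing only one gives a weakly lower belief at every date than showing both. The stated crossing rule is therefore optimal.

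Now consider a sender with one piece, and multiply continuation payoffs by $r$. If the piece is bad or did not just arrive, disclosing it at $u$ keeps the belief at most $\lambda_0(t-u)$ until the next arrival. This yields at most $(\lambda_0+\mu_1)/r$, whereas the prescribed plan yields at least $m$. If the piece is good and has just arrived, disclosing it yields at least $1-\lambda_1/r$, by (5). Any other plan keeps the belief at most $1-m$ until the next arrival, and so yields at most $1-mr/(r+\mu_1)$. For large $r$, both comparisons favor the prescribed plan. ∎
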